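# Automatic Pruning of Gaussian Mixtures Is Reliable Only in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether variational Bayes, started with too many Gaussian components and allowed to prune their weights, can settle on the wrong number of clusters. We answer the question for learned means and covariances, with no separation assumption, and the answer depends on the dimension. On the line, with probability tending to one, every local maximizer that fits the data and survives a fixed weight cut-off has exactly the true number of components. In every higher dimension this fails for every true mixture. With probability bounded away from zero, a local maximizer splits one cluster into pieces whose weights do not vanish, and the iteration cannot leave its neighborhood. With many clusters this probability can be arbitrarily close to one. The results cover automatic relevance determination, its ℓ₀-regularized version, sparse Dirichlet priors and minimum message length.

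## 1 Introduction

A common way to choose the number of clusters is to fit too many components and let the surplus weights die out. Corduneanu and Bishop [4] observed that variational Bayes (VB) does this by itself, through automatic relevance determination (ARD), and the recipe is now textbook material [3]. Phan and Idé [14] pointed out that it carries no guarantee, and reported runs that stop at local optima with superfluous components. They added an ℓ₀ step that removes small weights. Whether the surviving components are the right ones remained open.

One line of theory describes the posterior or the best optimum. Rousseau and Mengersen [15] showed that a sparse Dirichlet prior empties redundant components. Wang and Yang [16] proved the analogue for the global maximizer of the variational bound, and Pham, Le and Ho [13] found its limit law under strong identifiability. Huang, Peng and Zhang [8] showed that a penalized likelihood has *some* local maximizer of the right order. None of these results constrains the other local maximizers, at which an algorithm may equally stop.

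Another line studies all local maximizers, but with known covariances. Jin et al. [9] constructed bad ones for fixed weights. Balanov and Bendory [2] showed that free weights remove them from the univariate population likelihood. Those bad maximizers fit the data poorly, so they can be detected. Ours fit at the parametric rate. They also differ from the surplus clusters of Dirichlet process mixtures [12], which are typically tiny.

We determine in which dimensions such maximizers exist when covariances are learned. The difficulty is that this model is only weakly identifiable [7]: a group of components can imitate a single Gaussian to high order. On the line we show that weight can always be moved within such a group at negligible cost in likelihood. In higher dimensions we construct groups whose weights are locked in place.

## 2 Background: pruning in variational mixture models

Let $\phi_\theta$ be the Gaussian density on $\mathbb R^d$ with parameter $\theta=(\mu,\Sigma)$. The samples $x^{(1)},\dots,x^{(N)}$ are drawn independently from
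$$p_*=\sum_{j=1}^{K_*}w_j\phi_{\theta_j^*},$$
where the $\theta_j^*$ are distinct and $w_{\min}=\min_jw_j>0$. We write $P$ and $P_N$ for the true and empirical distributions, and $q=\sum_{k\le K}\pi_k\phi_{\theta_k}$ for a fitted mixture with positive weights.

ARD point-estimates $\pi$ and places a Gauss–Wishart prior on each component [3, §10.2]. The $k$-th variational factor has mean $\mu_k$, expected precision $\Sigma_k^{-1}$ and counts $\beta_k,\nu_k$. With the label distribution optimized, the bound is
$$\sum_n\ln\sum_k\pi_ke^{-\ell_k}\phi_{\theta_k}(x^{(n)})-\sum_k\mathrm{KL}_k. \tag{2.1}$$
Here $\mathrm{KL}_k$ is the divergence of the factor from the prior, and, with $\psi$ the digamma function,
$$\ell_k=\frac d{2\beta_k}+\frac12\sum_{i=1}^d\Big[\ln\frac{\nu_k}2-\psi\Big(\frac{\nu_k+1-i}2\Big)\Big].$$

After any sweep of the VB updates, and at any local maximizer, $\beta_k-\beta_0=\nu_k-\nu_0=N\pi_k$. Impose these relations and put $D=d(d+3)/2$. Stirling's series gives
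$$\ell_k=\frac D{2N\pi_k}+O(N^{-2}),\qquad \mathrm{KL}_k=\frac D2\ln(N\pi_k)-G(\theta_k)+O(N^{-1})$$
for a smooth $G$, and both expansions can be differentiated. Now take the normalized values of $\pi_ke^{-\ell_k}$ as the weights, which changes them by $O(1/N)$. Then (2.1) has the following form, with $\kappa=D/2$.

DEFINITION 1. *A pruning criterion is a function*
$$F_N(\pi,\theta)=\sum_n\ln q(x^{(n)})+J_N(\pi,\theta), \tag{2.2}$$
*where $J_N$ is nonrandom and, for each $K$ and up to additive constants, converges in $C^2$ on compact sets to $-\kappa\sum_k\ln\pi_k+\sum_kG(\theta_k)$ with $\kappa>0$.*

The same computation covers a Dirichlet$(\alpha_0)$ prior on $\pi$, with $\kappa=(D+1)/2-\alpha_0$. Thus $\kappa>0$ is exactly the emptying regime of [16]. The message length criterion of [6] has $\kappa=D/2$.

Let $r_k=\pi_k\phi_{\theta_k}/q$ and $\bar r_k=P_Nr_k$. Up to $O(1/N)$, an ARD sweep replaces $(\pi_k,\mu_k,\Sigma_k)$ by the mass, mean and covariance of the measure $r_kP_N$. The ℓ₀ step of [14] instead chooses $\pi$ to minimize
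$$-\sum_k\bar r_k\ln\pi_k+\tau\,|\{k:\pi_k>\epsilon\}|.$$
If it keeps several components, each has $\bar r_k\ge\tau/\ln(1/\epsilon)$, since otherwise lowering $\pi_k$ to $\epsilon$ would pay. Conversely, if all $\bar r_k\ge\delta\ge2\epsilon$ and $K\tau<\delta^2/2$, Pinsker's inequality shows that it returns $\pi=\bar r$, as ARD does. We regard discarded components as deleted, and study points whose weights all exceed a fixed cut-off $\delta$.

Two tools are used throughout. The first controls sampling noise. Fix $\gamma>0$ with $\int e^{4\gamma|x|^2}p_*<\infty$, and set
$$\|f\|_\gamma=\max_{|\alpha|\le d}\sup_xe^{-\gamma|x|^2}|\partial^\alpha f(x)|,\qquad \xi=\sup_{\|f\|_\gamma\le1}|(P_N-P)f|.$$

LEMMA 2.1. $\mathbb E\,\xi^2\le C/N$.

*Proof.* If $\|f\|_\gamma\le1$, then $fe^{-2\gamma|x|^2}$ is bounded in the Sobolev space $H^d$. Point masses have a constant finite norm in $H^{-d}$. So $\xi$ is at most a constant times the norm of the centered sample mean of $e^{2\gamma|x|^2}\delta_x$, which is a square-integrable variable in that Hilbert space. □

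We write $f=O_*(t)$ if $\|f\|_{\gamma/10}\le Ct$. A product of up to ten $O_*(1)$ functions is bounded in $\|\cdot\|_\gamma$. Fix small rectangular neighborhoods $\mathcal O_j$ of the $\theta_j^*$. Suppose that $\theta$ and all $\theta_k$ lie in their union, and that each $\mathcal O_j$ carries weight bounded below. Then $p_*/q$, $\partial_\theta^\alpha\phi_\theta/p_*$ and $\partial_\theta^\alpha\phi_\theta/q$ are $O_*(1)$ for each fixed $\alpha$, because the ratio of two nearby Gaussians is the exponential of a small quadratic.

The second tool is an expansion. Let $H_i(a,B;t)$ be the part of degree $i$ in $t$ of $\exp(a^\top t+t^\top Bt/2)$. Taylor's theorem and the heat equation $\partial_\Sigma\phi=\frac12\nabla_\mu^2\phi$ give, within $\mathcal O_j$,
$$\phi_{\mu+a,\Sigma+B}=\sum_{i\le r}H_i(a,B;\nabla_\mu)\phi_{\mu,\Sigma}+p_*\,O_*\big((|a|+|B|^{1/2})^{r+1}\big). \tag{2.3}$$
We also use the standard fact that the functions $\partial_\mu^\alpha\phi_\theta$, for distinct pairs $(\alpha,\theta)$, are linearly independent.

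## 3 A dimension dichotomy for the number of clusters

A *strict saddle* is a stationary point whose Hessian has a positive eigenvalue.

THEOREM 3.1. *For every pruning criterion:*

(i) *Let $d=1$. For every $p_*$ and $\delta>0$ there is $\eta>0$ such that, with probability tending to one, every stationary point with $\min_k\pi_k\ge\delta$ and $\|q-p_*\|_1\le\eta$ either has $K=K_*$ or is a strict saddle.*

(ii) *Let $d\ge2$. For every $p_*$ there is $c>0$ such that, for all large $N$ and with probability at least $c$, there is a local maximizer with $K_*+5$ distinct components satisfying*
$$\min_k\pi_k\ge w_{\min}/13,\qquad\|q-p_*\|_1\le N^{-1/2}\ln N.$$
*If $d\ge3$, the same holds with $K_*+2$ components. For ARD, the maximizer lies in an open set of such mixtures that the iteration never leaves.*

(iii) *Let $d\ge2$. Any prescribed $c<1$ is valid in* (ii) *when $p_*$ has sufficiently many, sufficiently distant components with equal weights and identity covariances.*

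By the discussion of the ℓ₀ step, the open set in (ii) also traps that method when $\tau$ and $\epsilon$ are below constants independent of $N$. Part (ii) concerns the existence of a trap. It does not estimate how often a particular initialization falls into it.

Some condition of fit is needed in (i), since a model with too few components also has local maximizers. For a single true cluster the condition can be dropped.

COROLLARY 3.1. *Let $p_*$ be Gaussian and $0<\delta\le1/13$. The probability that the ARD bound has a local maximizer with two or more components, all of weight at least $\delta$, tends to zero if and only if $d=1$.*

*Proof.* By Theorem 3.1, it suffices to show that, almost surely, every sequence of fixed points with weights at least $\delta$ satisfies $q\to p_*$.

The normalized measures $r_kP_N$ are at most $P_N/\delta$. Their subsequential limits are at most $P/\delta$, and so have finite, nonsingular covariances. Along a subsequence the parameters therefore converge. In the limit, $r_kp_*$ and $\pi_k\phi_{\theta_k}$ have the same moments up to order two.

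For an affine vector field $b$, the quadratic $\operatorname{div}b+b\cdot\nabla\ln\phi_{\theta_k}$ has mean zero under $\phi_{\theta_k}$, hence also under $r_kp_*$. Integration by parts turns this into $\int r_kp_*\,b\cdot\nabla\ln(q/p_*)=0$. Take $b=\nabla\ln(\phi_{\theta_k}/p_*)$ and sum over $k$. This gives $\int p_*|\nabla\ln(q/p_*)|^2=0$, so $q=p_*$. □

We prove (i) in Section 4, and (ii) and (iii) in Section 5.

## 4 Instability of split clusters on the line

Let $d=1$ and $\theta=(\mu,v)$, with $v$ the variance. The limit of $J_N$ is strictly convex in the weights. Our strategy is to move weight between two components of one cluster, while adjusting means and variances so that the likelihood barely changes.

Call $W(\mu,v)$ *caloric* if $\partial_vW=W''/2$. Primes and superscripts denote derivatives in $\mu$, and degrees and multiplicities also refer to $\mu$. Write $H_i(a,b)=H_i(a,b;1)$, and use the metric $\rho(\theta,\tilde\theta)=|\mu-\tilde\mu|+|v-\tilde v|^{1/2}$.

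The next lemma counts zeros. Part (i) is a form of Sturm's classical principle for the heat equation. The exponent in (ii) was conjectured in [7] and proved in [17]; we include a short derivation from [10].

LEMMA 4.1. (i) *If a nonzero caloric polynomial has zeros of multiplicities at least $2s_1,\dots,2s_m$ at distinct points, then its degree is at least $2\sum_is_i$.*

(ii) *If $\pi_1,\dots,\pi_s\in[\delta,1]$ and all $\rho(\theta_k,\theta_0)\le1$, then*
$$\max_k\rho(\theta_k,\theta_0)^{2s}\le C_{s,\delta}\max_{1\le i\le2s}\Big|\sum_k\pi_kH_i(\theta_k-\theta_0)\Big|.$$

*Proof.* (i) The leading coefficient does not depend on $v$. Around a zero of multiplicity $n$, the polynomial is a nonzero multiple of $H_n(a,b)$ plus higher $H_i$. The zeros of $H_n(\cdot,-1)$ are real and simple, and those of $H_n(\cdot,1)$ are simple and purely imaginary. Rescaling $a$ by $|b|^{1/2}$ shows that there are $n$ nearby real zeros for small $b<0$, and $n\bmod2$ for small $b>0$. Hence the number of real zeros, counted with multiplicity, is nonincreasing in $v$. The $i$-th given point lowers it by at least $2s_i$, and the total drop is at most the degree.

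(ii) By homogeneity and compactness, it suffices to show that the sums cannot all vanish for small increments $(a_k,b_k)$ that are not all zero. If they did, the nonzero function $\sum_k\pi_k(\phi_{a_k,1+b_k}-\phi_{0,1})$ would be orthogonal to all polynomials of degree at most $2s$. It would then change sign at least $2s+1$ times, and would still do so after a small perturbation of the variances. But a nontrivial combination of $s+1$ Gaussian densities with distinct variances has at most $2s$ zeros [10]. □

The components of a cluster may approach each other at many different scales, so we need a uniform version of (i). Fix $s\ge2$ distinct points $\theta_1,\dots,\theta_s$ in a rectangle of $\rho$-diameter at most one. Let $h$ be their diameter, and put
$$h_k=\min_{l\ne k}\rho(\theta_k,\theta_l),\qquad A_k=h_k^3\prod_{l\ne k}\rho(\theta_k,\theta_l)^2.$$
Then $h_k^{2s+1}\le A_k\le h^{2s+1}$. For caloric $W$, let $[W]$ be the supremum of $|W^{(i)}|$ over the rectangle and over $2s<i\le4s+2$. Taylor's theorem along $t\mapsto(\mu+ta,v+t^2b)$ gives, for $0\le i\le2s$,
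$$W^{(i)}(\tilde\theta)=\sum_{j\le2s-i}W^{(i+j)}(\theta)H_j(\tilde\theta-\theta)+O\big([W]\rho(\theta,\tilde\theta)^{2s+1-i}\big). \tag{4.4}$$
Define
$$\Gamma(W)=[W]+\max_k\frac{h_k|W'(\theta_k)|+h_k^2|W''(\theta_k)|}{A_k}.$$

LEMMA 4.2. *There is $C$, depending only on $s$, such that for all $k$ and $1\le i\le2s$,*
$$h_k^i|W^{(i)}(\theta_k)|\le CA_k\Gamma(W),\qquad h^i|W^{(i)}(\theta_k)|\le Ch^{2s+1}\Gamma(W).$$

*Proof.* Take a sequence of configurations and functions along which the required constant diverges. Pass to a subsequence on which all ratios of pairwise distances converge in $[0,\infty]$.

Build a tree whose root is the set of all indices. A set $S$ with $|S|\ge2$ and diameter $h_S$ has as its children the classes of the relation $\rho(\theta_k,\theta_l)=o(h_S)$. Call the non-singleton sets in the tree *nodes*. For a node, put
$$A_S=h_S^{2|S|+1}\prod_{l\notin S}\rho(\theta_l,S)^2,\qquad M_S=\max_{k\in S,\ 1\le i\le2s}h_S^i|W^{(i)}(\theta_k)|.$$
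If $\{k\}$ is a child of $S$, then $h_k\asymp h_S$ and $A_k\asymp A_S$. If a node $S'$ is a child of $S$, then
$$A_{S'}\asymp A_S\,(h_{S'}/h_S)^{2|S'|+1}. \tag{4.5}$$

Let $\Lambda=\max_SM_S/A_S$. Our assumption implies $\Gamma(W)=o(\Lambda)$. We may suppose that every ratio $M_S/(\Lambda A_S)$ converges. Among the nodes with a positive limit, choose $S$ closest to the root, and fix $k\in S$. Along a further subsequence,
$$M_S^{-1}\sum_{i=1}^{2s}h_S^iW^{(i)}(\theta_k)H_i\ \longrightarrow\ R,$$
a caloric polynomial. For $l\in S$, the points $((\mu_l-\mu_k)/h_S,(v_l-v_k)/h_S^2)$ converge to limits $\vartheta_l$. Two limits agree exactly when the indices lie in the same child.

Since $[W]h_S^{2s+1}\lesssim\Gamma(W)A_S=o(M_S)$, Eq. (4.4) gives
$$R^{(i)}(\vartheta_l)=\lim h_S^iW^{(i)}(\theta_l)/M_S\qquad(l\in S,\ 1\le i\le2s).$$
In particular, $R'\not\equiv0$.

We claim that $\deg R\le2|S|$. This is clear for the root. Otherwise the parent $T$ has $M_T=o(\Lambda A_T)$. For $i>2|S|$, Eq. (4.5) then gives
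$$h_S^i|W^{(i)}(\theta_k)|\le(h_S/h_T)^{2|S|+1}M_T=o(M_S).$$

Next let $l$ belong to a child $S'$ of $S$, and let $1\le i\le2|S'|$. If $S'$ is a node, then
$$h_S^i|W^{(i)}(\theta_l)|\le(h_S/h_{S'})^i\Lambda A_{S'}=o(M_S)$$
by (4.5). If $S'$ is a singleton, the left side is $O(\Gamma(W)A_S)=o(M_S)$. So $R'$ has a zero of multiplicity at least $2|S'|$ at the limit point of each child. Lemma 4.1(i) gives $\deg R'\ge2|S|$, a contradiction. □

By duality, this inequality supplies the direction we want.

LEMMA 4.3. *Let $k$ minimize $A_k$, and let $\theta_l$ be a nearest neighbor of $\theta_k$. There are vectors $e_i=(e_i^\mu,e_i^v)$ with $|e_i^\mu|\le Ch_iA_k/A_i$ and $|e_i^v|\le Ch_i^2A_k/A_i$ such that, for every caloric $W$,*
$$\Big|W(\theta_k)-W(\theta_l)+\sum_ie_i\cdot\nabla W(\theta_i)\Big|\le CA_k[W]. \tag{4.6}$$

*Proof.* The map $R\mapsto(\nabla R(\theta_i))_i$ from the span of $H_1,\dots,H_{2s}$ to $\mathbb R^{2s}$ is injective, by Lemma 4.1(i) applied to $R'$. It is therefore bijective. Choose the $e_i$ so that the left side of (4.6) vanishes on this span.

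Lemma 4.2 and (4.4) give $|W(\theta_k)-W(\theta_l)|\le CA_k\Gamma(W)$. Applied to the preimages of the coordinate vectors, this bounds the $e_i$. Applied to $W-R$, where $R$ matches the gradients of $W$ at all $\theta_i$, it gives (4.6), because $\Gamma(W-R)=[W]$. □

The following deterministic statement contains the rest of the argument.

LEMMA 4.4. *Consider data sets with $N\to\infty$ and $\xi\to0$. Suppose that each has a stationary point of $F_N$ that is not a strict saddle, with $K>K_*$, weights at least $\delta$, and $\|q-p_*\|_1\to0$. Then $\|q-p_*\|_1=O(\xi)$ and $N\xi^2\to\infty$.*

*Proof.* We may pass to subsequences, and so take $K\le1/\delta$ fixed.

*Step 1: the size of the error.* Since $\delta\phi_{\theta_k}\le q$, the densities $\phi_{\theta_k}$ are tight and uniformly integrable. We may therefore assume that the parameters converge. By linear independence, every $\theta_k$ tends to some $\theta_j^*$, and every $j$ occurs. Let $I_j$ be the corresponding groups of indices, of sizes $s_j$. Put
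$$m_{ji}=\sum_{k\in I_j}\pi_kH_i(\theta_k-\theta_j^*)-w_j\mathbf 1_{i=0},\qquad\Delta=\sum_j\sum_{i=0}^{2s_j}|m_{ji}|,\qquad\sigma=\Delta+\xi.$$
Lemma 4.1(ii) gives
$$\rho(\theta_k,\theta_j^*)^{2s_j+1}=o(\Delta)\qquad(k\in I_j). \tag{4.7}$$
So by (2.3),
$$q-p_*=\sum_j\sum_{i\le2s_j}m_{ji}\,\partial_\mu^i\phi_{\theta_j^*}+p_*\,O_*(o(\Delta)).$$
Thus $f=p_*/q-1$ is $O_*(\Delta)$, and $\|q-p_*\|_1\lesssim\Delta$. Linear independence and Fatou's lemma give $Pf=\int(p_*-q)^2/q\gtrsim\Delta^2$.

Consider Lindsay's gradient function [11],
$$V(\theta)=P_N[\phi_\theta/q]-1=\int\phi_\theta f+(P_N-P)[\phi_\theta/q].$$
It is caloric, and its derivatives of any fixed order are $O(\sigma)$ on each $\mathcal O_j$. Stationarity and the identity $\sum_k\pi_kV(\theta_k)=0$ imply
$$V(\theta_k)=O(1/N),\qquad\nabla V(\theta_k)=O(1/N). \tag{4.8}$$
Averaging $V$ over the true parameters, as in [2], gives
$$\sum_jw_jV(\theta_j^*)=P_Nf\ge c\Delta^2-C\Delta\xi. \tag{4.9}$$

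*Step 2: the second-order condition.* Take any group with $s=s_j\ge2$. Its points are distinct, because moving weight between equal components leaves $q$ unchanged and has positive second derivative in $J_N$. Let $k,l,e_i$ be given by Lemma 4.3. Move along the straight line with
$$\dot\pi_k=1,\qquad\dot\pi_l=-1,\qquad\dot\theta_i=e_i/\pi_i.$$
Since $\dot\theta_i\to0$, the second derivative of $J_N$ is eventually at least $\kappa$. That of the log-likelihood is
$$-NP_N\big[(\dot q/q)^2\big]+N\sum_i\Big(2\dot\pi_i\nabla V(\theta_i)\cdot\dot\theta_i+\pi_i\nabla^2V(\theta_i)[\dot\theta_i,\dot\theta_i]\Big).$$

Apply (4.6) to $W(\theta)=\phi_\theta(x)$. It shows that the first term is $O(NA_k^2)$. The gradient terms contribute $O(h)$ by (4.8). Also by (4.8),
$$\Gamma(V)\lesssim\sigma+\frac h{NA_k}.$$
The Hessian of $V$ involves its $\mu$-derivatives of orders two, three and four. Lemma 4.2 therefore gives
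$$|\nabla^2V(\theta_i)[\dot\theta_i,\dot\theta_i]|\lesssim(A_k/A_i)^2A_i\,\Gamma(V)\le A_k\Gamma(V).$$

By (4.7), $A_k\le h^{2s+1}=o(\Delta)$. Altogether, the second derivative of $F_N$ is at least $\kappa-C(NA_k\sigma+h)$. It is nonpositive by assumption and $h\to0$, so $NA_k\sigma\gtrsim1$. For every group with $s_j\ge2$ we conclude that
$$\Gamma(V)\lesssim\sigma,\qquad1/N=o(\Delta\sigma). \tag{4.10}$$
At least one such group exists, because $K>K_*$.

*Step 3: the values $V(\theta_j^*)$.* Let $\bar\theta_j$ consist of the mean and variance of the normalized sub-mixture indexed by $I_j$. The bounds on $m_{j1}$ and $m_{j2}$ give $|\bar\theta_j-\theta_j^*|\lesssim\Delta$ in the Euclidean norm.

Take $k\in I_j$. If $s_j=1$, then $\bar\theta_j=\theta_k$. Otherwise $\rho(\bar\theta_j,\theta_k)\lesssim h$, and (4.4), Lemma 4.2 and (4.10) give
$$|V(\bar\theta_j)-V(\theta_k)|\lesssim h^{2s_j+1}\sigma=o(\Delta\sigma).$$
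The segment from $\bar\theta_j$ to $\theta_j^*$ lies within $o(1)$ of $\theta_k$, so $\nabla V=O(1/N)+o(\sigma)$ on it. Together with (4.8) and (4.10), these estimates give $V(\theta_j^*)=o(\Delta\sigma)$ for every $j$.

Now (4.9) forces $\Delta\lesssim\xi$, and then (4.10) gives $1/N=o(\xi^2)$. □

*Proof of Theorem 3.1(i).* The compactness argument in Step 1 excludes $K<K_*$ when $\eta$ is small. Call a stationary point *bad* if it has $K>K_*$, has weights at least $\delta$, and is not a strict saddle.

There is $\eta>0$ such that, whenever $N\ge1/\eta$ and $\xi\le\eta$, every bad point with $\|q-p_*\|_1\le\eta$ satisfies $\|q-p_*\|_1\le\sqrt\xi$. Otherwise, letting $\eta\to0$ would contradict the first conclusion of Lemma 4.4.

Fix this $\eta$ and any $L>0$. For large $N$, no such point exists when $\xi\le L/\sqrt N$, by the second conclusion of Lemma 4.4. By Lemma 2.1, the limiting probability of failure is at most $C/L^2$. Since $L$ is arbitrary, it is zero. □

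## 5 Stable splits in higher dimensions

A *split* is a list $u=(c_k,a_k,B_k)_{k\le s}$ of positive proportions summing to one, vectors, and symmetric matrices. Put $m_i(u)=\sum_kc_kH_i(a_k,B_k;\cdot)$, a form of degree $i$.

DEFINITION 2. *A split $u^*$ with distinct pairs $(a_k,B_k)$ is rigid of order $r\ge3$ if $m_i(u^*)=0$ for $1\le i<r$, and $u^*$ is an isolated solution of the system $m_i(u)=m_i(u^*)$, $1\le i\le r$.*

A rigid split imitates one Gaussian through order $r-1$, and its first discrepancy pins down the proportions. We construct two examples, and then show that sampling noise can turn either into a local maximizer.

### 5.1 Two rigid splits

LEMMA 5.1. *For $d\ge3$ there is a rigid split of order $4$ with proportions $(\frac13,\frac13,\frac13)$.*

*Proof.* Let $E$ denote the average over $k$ with weights $c_k$. Identify $a_k$ with the linear form $a_k^\top t$, and put $Q_k=a_k^2+t^\top B_kt$. Then
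$$m_1=Ea,\qquad2m_2=EQ,\qquad6m_3=E(3aQ-2a^3),\qquad24m_4=E(3Q^2-2a^4).$$

Choose an orthonormal basis $e_1,e_2$ of the mean-zero functions of $k$. The equations $m_1=m_2=0$ say that $a=xe_1+ye_2$ and $Q=Q^1e_1+Q^2e_2$, with linear forms $x,y$ and quadratic forms $Q^1,Q^2$. Put $R=x^2+y^2$ and $T(x,y)=Ea^3$. Expanding $a^2$ in the basis $1,e_1,e_2$ gives $Ea^4=R^2+|\nabla T|^2/9$.

When $x$ and $y$ are independent, $m_3=0$ holds exactly when $(Q^1,Q^2)=\frac29\nabla T+l\,(-y,x)$ for a linear form $l$. In that case
$$24m_4=3l^2R+\tfrac43\,l\,(xT_y-yT_x)-2R^2-\tfrac2{27}|\nabla T|^2. \tag{5.11}$$
On the circle $x+iy=e^{i\varphi}$, write $T=\operatorname{Re}(Ae^{3i\varphi}+Be^{i\varphi})$. The minimum of (5.11) over the value of $l$ is $-\Phi$, where $\Phi=2+\frac23T^2+\frac29T_\varphi^2$. Explicitly,
$$\Phi=2+\tfrac43|A|^2+\tfrac49|B|^2+\operatorname{Re}\Big[\big(\tfrac43A\bar B+\tfrac29B^2\big)e^{2i\varphi}-\tfrac23A^2e^{6i\varphi}\Big].$$

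Define $u^*$ by equal proportions and $(x,y,l)=(t_1,t_2,t_3)$. It has $B=0$ and $|A|=1/\sqrt2$. Consider a nearby solution, marked by primes.

Near the third unit vector, the quartic (5.11) vanishes only on $\{x=y=0\}$. It also vanishes on the nearby subspace $\{x'=y'=0\}$, so the two subspaces coincide. Compare the terms of degree two in $(x,y)$, and rotate the basis $e_1',e_2'$ if necessary. This gives
$$(x',y')=(x,y)/\lambda,\qquad l'=\lambda l+l_0(x,y),$$
with $\lambda$ near one and $l_0$ linear.

The third harmonic in the coefficient of $l$ gives $A'=\lambda^2A$. Minimizing over $l$ gives $\lambda^{-4}\Phi'=\Phi$. Since $B'$ is small, the second harmonic of this identity forces $B'=0$. Its constant term then forces $\lambda=1$. Hence $T'=T$ and $l_0=0$.

Finally, $T$ determines the multiplication table of $1,e_1,e_2$. That table determines the three points $(e_1(k),e_2(k))$, and the mean-zero condition determines their weights. So the nearby solution is $u^*$. □

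In the plane we use a regular pentagon and its center. Rigidity is checked by a tangent space computation of the kind used for moment varieties in [1].

LEMMA 5.2. *For $d\ge2$ there is a rigid split of order $7$ with six components, all of proportion greater than $1/13$.*

*Proof. Construction.* Put $z=t_1+it_2$, $w=\bar z$, $\omega=e^{2\pi i/5}$ and $g=-(5+\sqrt{10})/15$. Write $e^{z+gz^2/2}=b(z)=\sum_ib_iz^i$, so that
$$b_0=b_1=1,\qquad(i+1)b_{i+1}=b_i+gb_{i-1},\qquad120\,b_5=1+10g+15g^2=0.$$
Let $E_k=b(\omega^kz)b(\omega^{-k}w)$ for $0\le k\le4$, and let $E_5=e^{-\alpha zw}$. Define the real pairs $(a_k,B_k)$ by
$$\exp(a_k^\top t+t^\top B_kt/2)=e^{(\alpha-\beta)zw}E_k.$$
Give the first five components proportion $W/5$ each, and the last one $1-W$.

Averaging $E_0,\dots,E_4$ keeps the monomials $z^iw^j$ with $i\equiv j\pmod5$. Since $b_5=0$, the conditions $m_1=\dots=m_6=0$ reduce to
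$$1-W+We^{\alpha X}(1+X+b_2^2X^2+b_3^2X^3)=e^{\beta X}+O(X^4),\qquad X=zw.$$
Put $y=\alpha+1$ and
$$k_2=2b_2^2-1=-\frac{34+2\sqrt{10}}{45},\qquad k_3=6b_3^2-6b_2^2+2=\frac{20+2\sqrt{10}}{15}.$$
The conditions become $Wy=\beta$, $W(y^2+k_2)=\beta^2$ and $W(y^3+3k_2y+k_3)=\beta^3$. They hold if
$$k_2y^2+k_3y-k_2^2=0,\qquad W=1+k_2/y^2,\qquad\beta=Wy. \tag{5.12}$$
The discriminant is $k_3^2+4k_2^3\approx0.202$. We take the larger root $y\approx1.230$. Then $W\approx0.4075$, and $W/5>1/13$.

*Reduction to three determinants.* We show that the derivative of $(m_1,\dots,m_7)$ is injective, which implies isolation. A vector in its kernel gives polynomials $Q_k$ of degree at most two with
$$\sum_{k=0}^5Q_kE_k=O(|t|^8), \tag{5.13}$$
and we must prove that all $Q_k$ vanish. It suffices to treat $d=2$ with complex coefficients. Indeed, the coefficient of a monomial of degree $j\le2$ in $t_3,\dots,t_d$ becomes a planar relation (5.13) after multiplication by $z^j$.

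Let $[\cdot]_c$ keep the monomials $z^iw^j$ with $i-j\equiv c\pmod5$. A discrete Fourier transform in $k$ gives
$$\sum_{k\le4}Q_kE_k=\sum_{c=-2}^2[Q^{(c)}E_0]_c,$$
where the map from $(Q_k)$ to the five quadratics $(Q^{(c)})$ is invertible. So (5.13) separates into one square linear system for each $c$. By the symmetry $z\leftrightarrow w$, only $c=0,1,2$ need checking.

If $Q^{(c)}=\sum q_{mn}z^mw^n$, the coefficient of $z^iw^j$ in $Q^{(c)}E_0$ is
$$C_{ij}=\sum_{m+n\le2}q_{mn}b_{i-m}b_{j-n},$$
with $b_i=0$ for $i<0$. Within class $c$, the term $Q_5E_5$ contributes only on the diagonal $i-j=c$. Off that diagonal we need $C_{ij}=0$ for $i+j\le7$.

*Verification modulo 13.* Under $\sqrt{10}\mapsto-\sqrt{10}$ the discriminant becomes negative (about $-0.099$). So the quadratic in (5.12) is irreducible over $\mathbb Q(\sqrt{10})$. Reduce modulo $13$ with $\sqrt{10}\mapsto7$. The quadratic becomes $5y^2+4y-25$, which has the root $9$. By irreducibility, the reduction extends to a ring homomorphism with $y\mapsto9$. It therefore suffices to show that the reduced systems are nonsingular.

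We have $g\mapsto7$, $\alpha\mapsto8$ and
$$(b_0,\dots,b_7)\mapsto(1,1,4,8,9,0,4,8).$$
The first four coefficients of $e^{-\alpha X}$ become $(1,5,6,10)$. For each class, the table lists a basis of the solutions of the off-diagonal equations, in the order $(q_{00},q_{10},q_{01},q_{20},q_{11},q_{02})$. It then lists their diagonal values $(C_{c,0},C_{c+1,1},\dots)$ and the diagonal vectors available from $Q_5E_5$.

| $c$ | Off-diagonal $(i,j)$ | Basis of solutions | Diagonal values | From $Q_5E_5$ |
|---|---|---|---|---|
| 0 | (5,0), (0,5), (6,1), (1,6) | (1,11,11,12,0,12), (0,0,0,0,1,0) | (1,10,5,11), (0,1,1,3) | (1,5,6,10), (0,1,5,6) |
| 1 | (6,0), (0,4), (1,5) | (1,0,0,1,2,1), (0,1,0,0,0,0), (0,0,1,0,8,11) | (1,7,0,8), (1,1,3,12), (0,12,11,1) | (1,5,6,10) |
| 2 | (7,0), (0,3), (1,4), (2,5) | (1,11,11,0,8,0), (0,0,0,1,0,0) | (2,3,5), (1,1,3) | (1,5,6) |

In each row, the vectors in the last two columns form a square matrix. The three determinants are $1$, $7$ and $6$ modulo $13$. Hence all $Q_k$ vanish. □

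### 5.2 From a rigid split to a local maximizer

We use a quadratic expansion of the likelihood in moment coordinates, in the spirit of [5].

*Proof of Theorem 3.1(ii).* Let $u^*$ be one of the splits above, of order $r$. Choose a compact neighborhood $U$ in which $u^*$ is the only solution, the components stay distinct, and the proportions exceed $1/13$. Let $U'$ be a compact neighborhood of $u^*$ in the interior of $U$. On $U\setminus U'$, the coefficient vector of $(m_i(u)-m_i(u^*))_{1\le i\le r}$ has norm at least some $c_1>0$. Let $C_0$ be the oscillation of $\kappa\sum_k\ln c_k$ on $U$.

*Step 1: coordinates.* For a constant $\lambda$ to be chosen, put $h=(\lambda/\sqrt N)^{1/r}$. Replace the first true component by the components $(\mu_1^*+ha_k,\Sigma_1^*+h^2B_k)$, in proportions $c_k$. Let $v$ collect the $K_*$ cluster masses and the parameters of the other components, and let $v^*$ be its true value. Then $(u,v)$ are coordinates on the model with $K_*+s-1$ components. We work in the box
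$$\mathcal B=\{u\in U,\ |v-v^*|\le h^{r-1}\}.$$

Set $\zeta=(\zeta_1,\zeta_2)$, where $\zeta_1=h^{-r}(v-v^*)$ and $\zeta_2=(h^{i-r}m_i(u))_{1\le i\le r}$. By (2.3), uniformly on $\mathcal B$,
$$f:=q/p_*-1=h^r\big[S\zeta+O_*\big(h(1+|\zeta|)\big)\big].$$
Here $S$ is a fixed linear map into the mean-zero functions of $L^2(P)$. It is injective by linear independence. Give $\zeta$ the norm of $S\zeta$, and define $Y_N$ by $\langle Y_N,\zeta\rangle=\sqrt N\,P_NS\zeta$. Then $Y_N$ converges in law to a standard normal vector.

We have $|\ln(1+f)-f+f^2/2|\le|f|^3(1+p_*/q)$, and $h^r|\zeta|=O(h)$ on $\mathcal B$. Since $Pf=0$, Lemma 2.1 yields, uniformly on $\mathcal B$,
$$\sum_n\ln\frac q{p_*}(x^{(n)})=\lambda\langle Y_N,\zeta\rangle-\frac{\lambda^2}2|\zeta|^2+o_P(1)(1+|\zeta|^2). \tag{5.14}$$

*Step 2: the barrier.* Let $\Pi$ be the orthogonal projection with kernel $\{\zeta_2=0\}$. Let $\sigma_0>0$ be the smallest singular value of $\zeta_2\mapsto\Pi(0,\zeta_2)$, with the coefficient norm on $\zeta_2$. Choose $\lambda$ so that
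$$(\lambda\sigma_0c_1)^2>5(C_0+4). \tag{5.15}$$
The point $\zeta^*$ corresponding to $(u^*,v^*)$ does not depend on $h$, because $m_i(u^*)=0$ for $1\le i<r$. Hence the event
$$\mathcal E=\{|\Pi(Y_N-\lambda\zeta^*)|\le1\}$$
has a positive limiting probability. The statements below hold on $\mathcal E$, outside an event of probability $o(1)$.

Put $\zeta^\circ=\zeta^*+(I-\Pi)(Y_N/\lambda-\zeta^*)$. It is $O_P(1)$, and it corresponds to a point of $\mathcal B$ with $u=u^*$. It also satisfies $|Y_N-\lambda\zeta^\circ|\le1$.

Write $X=\lambda|\zeta-\zeta^\circ|$. By (5.14), the log-likelihood at $\zeta$ exceeds that at $\zeta^\circ$ by at most
$$X-X^2/2+o_P(1)(1+X^2)\le2-X^2/5.$$
The oscillation of $J_N$ on $\mathcal B$ is eventually at most $C_0+1$. Let $F^\circ$ be the value of $F_N$ at the point just chosen, and let $\mathcal T=\{F_N>F^\circ-1\}\cap\mathcal B$. Then $X^2\le5(C_0+4)$ on $\mathcal T$.

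If $u\notin U'$, then $X\ge\lambda\sigma_0c_1$, because $h^{i-r}\ge1$. By (5.15), every point of $\mathcal T$ therefore has $u\in U'$ and $|\zeta|=O_P(1)$. So $\mathcal T$ is a nonempty open set in the interior of $\mathcal B$, and it contains a maximizer of $F_N$ over $\mathcal B$. All its points have weights above $w_{\min}/13$ and satisfy $\|q-p_*\|_1=O_P(N^{-1/2})$.

*Step 3: the iteration.* On $\mathcal T$, every fixed quadratic polynomial $Q$ satisfies
$$P_N[r_kQ]=\pi_k\int\phi_{\theta_k}Q+\pi_k\int\phi_{\theta_k}Q\,(p_*/q-1)+O(\xi)=\pi_k\int\phi_{\theta_k}Q+O_P(N^{-1/2}).$$
So an ARD sweep moves the weights, means and covariances by $O_P(N^{-1/2})=o_P(h^{r-1})$, uniformly on $\mathcal T$. Since $r\ge3$, the new point lies in $\mathcal B$. A sweep cannot decrease the bound, so the new point lies in $\mathcal T$.

In particular, the maximizer is a fixed point. It is also a local maximizer of (2.1) with free counts $\beta_k,\nu_k$, because one sweep takes any nearby point into $\mathcal T$ without lowering its value. □

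*Proof of Theorem 3.1(iii).* Apply the construction to each cluster $j$, obtaining events $\mathcal E_j$. The constants $c_1$ and $C_0$ do not depend on $p_*$.

Fix $K_*$ and let the distances between the means tend to infinity. The Gram matrix of the functions $w_j\partial_\mu^\alpha\phi_{\theta_j^*}/p_*$, for $|\alpha|\le r$, tends to the diagonal matrix with entries $\alpha!/K_*$. Consequently $\sqrt{K_*}\,\sigma_0$ and $\sqrt{K_*}\,|\Pi\zeta^*|$ have limits independent of $K_*$, the first of them positive. So (5.15) holds with $\lambda=\lambda_0\sqrt{K_*}$ for a fixed $\lambda_0$.

Let first $N$ and then the distances tend to infinity. In this limit the events $\mathcal E_j$ depend on independent Gaussian blocks of fixed dimension. Each has the same probability $c_0>0$, independent of $K_*$. Their union has limiting probability $1-(1-c_0)^{K_*}$, which exceeds $c$ when $K_*$ is large. □

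## 6 Conclusions

This paper determines when weight pruning leaves the right number of Gaussian components at every well-fitting local maximizer. On the line, a fixed cut-off removes light components and the variational penalty destabilizes every split of a cluster. In all higher dimensions, rigid splits give stable fits with surplus components of non-vanishing weight, for every true mixture. The guarantees known for the global optimum therefore do not extend to all the optima at which VB can stop.

The pieces of these splits approach each other as $N$ grows, which suggests adding merge moves to weight pruning. We have not estimated how often standard initializations reach the traps, and our univariate theorem does not cover cut-offs that vanish with $N$.
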